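# Universality or compression: a trichotomy for non-pointwise activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a non-polynomial pointwise activation, one wide layer is a universal approximator. With a radial rescaling activation, a wide network compresses losslessly to a narrow one. We determine what happens for every family of real analytic activations between Euclidean spaces, with no symmetry assumed. Call one application of an activation, of any width, a *block*. The number of blocks needed for universal approximation in $n$ variables, with parameters depending continuously on the target, is either at most $2$, or $n^{1+o(1)}$, or infinite. The first case is detected by the Birch ranks of the Taylor forms of the activation. The last case occurs exactly when networks compress losslessly to a size independent of their widths. This in turn holds exactly when the activation is a bounded sum of bounded-degree polynomial maps, each rescaled by a function of boundedly many such polynomials. So a generalized radial rescaling is the only way for width to be useless.

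## 1. Introduction

For a pointwise activation
$$(v_1,\dots,v_N)\mapsto(\sigma(v_1),\dots,\sigma(v_N))$$
with $\sigma$ continuous, the value of width is settled: one hidden layer is universal if and only if $\sigma$ is not a polynomial (Leshno et al., 1993). Many nonlinearities in use couple all coordinates of a layer, among them softmax, normalization and attention. The functions computed by such a layer need not be closed under addition, so the classical argument does not apply.

Ganev, van Laarhoven and Walters (2021) showed that the outcome can be very different. Their *radial* networks use the activation $v\mapsto\lambda(|v|)v$. For a suitable $\lambda$ these networks become universal as depth grows. Yet each hidden layer can be reduced, without changing the function, to one neuron more than its predecessor. They argued for studying non-pointwise activations in general, and suggested looking at block activations and at how far compressibility extends.

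This paper asks two questions about an arbitrary activation. When does width give universality? When can width be compressed away? For analytic activations we answer both, and the answers are complementary.

Our first results concern *universal approximation*. We count blocks, that is, applications of the activation, and allow any widths and any acyclic wiring. The role of non-polynomiality is taken by the Birch rank of the Taylor forms of the activation.

Our second results concern *model compression*. We prove a converse to the compression theorem for radial networks. If even the one-layer networks $\mathbb R\to\mathbb R$ compress to a bounded number of parameters, then the activation has the form
$$\rho(v)=\sum_{j=1}^s h_j(q(v))\,U_j(v),\tag{1}$$
where $q:\mathbb R^N\to\mathbb R^s$ and the $U_j$ are polynomial maps of degree at most $s$, and $s$ does not depend on the width. A radial rescaling has one term, with $q(v)=|v|^2$ and $U_1(v)=v$.

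The contributions are as follows.

- *Two blocks or linearly many.* If the Birch ranks are unbounded in every degree, two blocks are universal in every dimension. Otherwise even $e^{x_1}+\dots+e^{x_n}$ needs $\Omega(n)$ blocks.
- *Compressible activations are classified.* They are exactly those of the form (1).
- *All other activations are universal through width.* For them, $n^{1+o(1)}$ blocks suffice at every accuracy.

## 2. Related work

**Non-pointwise activations.** Activations on groups of a fixed size are usually studied as the number of groups grows, as in the complex-valued theorem of Voigtlaender (2023). Kidger and Lyons (2020) let depth grow at bounded width. In our regime the number of groups is fixed and their size grows. The results we know in this regime treat particular activations. Calafiore, Gaubert and Possieri (2020) showed that a difference of two log-sum-exp units is universal. Ni et al. (2025) showed that one layer normalization unit is not universal at any width, while a growing number of them is. These are instances of the two extreme behaviors below.

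**Model compression.** Algorithm 1 generalizes the layer-by-layer reduction of Ganev et al. (2021). Ganev and Walters (2022) extended that reduction to acyclic wirings and to all rescalings $\lambda(v)v$. There the restricted activation may carry unboundedly many parameters, whereas we count all parameters. Wang, Wang and Ziyin (2026) obtain approximate compression to a width that depends on the accuracy. We know of no earlier classification of losslessly compressible activations.

**Tools.** The rank we use is due to Birch (1962), and our structure theorem uses the small subalgebra theorem of Ananyan and Hochster (2020). Lemma 8 is a relative of the universality of high-rank polynomials (Kazhdan and Ziegler, 2020). For $D=2$, Lemma 9 is the classical ruling of functions with degenerate Hessian (Hartman and Nirenberg, 1959). Difference quotients in the weights are a standard device (Pinkus, 1999). Continuous parameter selection and its Borsuk–Ulam obstruction come from DeVore, Howard and Micchelli (1989).

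## 3. Networks with arbitrary activations

An *activation* is a real analytic map $\rho:\mathbb R^N\to\mathbb R^M$. A *family* $\mathcal R$ is any nonempty set of activations. The dimensions may vary, and the members need not be related to each other.

A *network with $L$ blocks* consists of an *architecture* $\rho_1,\dots,\rho_L\in\mathcal R$ and parameters $\theta=(W_i,b_i)_{i=1}^{L+1}$. Its feedforward function $F_\theta:\mathbb R^n\to\mathbb R^m$ is given by
$$z_0=x,\qquad v_i=W_iz_{i-1}+b_i,\qquad z_i=(z_{i-1},\rho_i(v_i)),\qquad F_\theta(x)=W_{L+1}z_L+b_{L+1}.$$
Sequential networks, residual networks, and layers made of several blocks side by side are special cases.

We say $L$ blocks are *universal in dimension $n$* if, for every compact $\mathcal K\subset C([0,1]^n)$ and $\epsilon>0$, there are an architecture with $L$ blocks and a continuous map $g\mapsto\theta(g)$ such that $\|F_{\theta(g)}-g\|_\infty<\epsilon$ for all $g\in\mathcal K$. Let $L(n)$ be the least such $L$, or $\infty$ if there is none.

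The *Taylor forms* of $\rho$ are defined by
$$\rho(b+ta)=\sum_{k\ge0}P_k(a;b)\,t^k,\qquad f_k(a;b,c)=c\cdot P_k(a;b),\quad c\in\mathbb R^M.$$
They are homogeneous of degree $k$ in $a$. We use two invariants.

- For $D\ge2$, the *Birch rank* $\beta_D(\rho)$ is the maximum, over real $b$ and $c$, of the codimension of the cone
$$Z_D(b,c)=\{a\in\mathbb C^N:\nabla_af_D(a;b,c)=0\}.$$
- The *order* $r(\rho)$ is the largest $r$ such that $f_0,\dots,f_{r-1}$, as functions of $(a,b,c)$, have independent differentials at some point.

For a family, $\beta_D(\mathcal R)$ and $r(\mathcal R)$ are the suprema over its members. The family is of *radial type* if there is one $s$ such that every member has the form (1), with the *profiles* $h_j$ analytic on a neighborhood of $q(\mathbb R^N)$.

**Theorem 1 (Trichotomy).** *Every family $\mathcal R$ falls in exactly one of the following cases.*

| Case | Condition | Blocks needed | Compressible |
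|---|---|---|---|
| A | $\beta_D(\mathcal R)=\infty$ for all $D\ge2$ | $L(n)\le2$ | no |
| B | some $\beta_D(\mathcal R)<\infty$, not of radial type | $\Omega(n)\le L(n)\le n^{1+o(1)}$ | no |
| C | radial type | $L(n)=\infty$ | yes |

Compressibility is defined in Section 5.

**Examples.**

1. For a pointwise activation, $f_D=\sum_ic_i\sigma^{(D)}(b_i)a_i^D/D!$. So non-polynomial $\sigma$ give case A, and polynomial $\sigma$ give case C.
2. Consider log-softmax at $b=0$ and $c=e_1$, and put $p_j=\sum_ia_i^j$. Then $f_D$ is a nonzero multiple of $p_D$ plus an element of the ideal $(p_1,\dots,p_{D-1})^2$. So $Z_D$ meets $\{p_1=\dots=p_{D-1}=0\}$ only at $0$, and $\beta_D\ge N-D+1$. This is case A. One block computes only convex or concave functions, so $L(n)=2$.
3. The maps $t\mapsto(t,t^2,\dots,t^M)$ have $\beta_D\le1$ and unbounded order. By Theorem 6 they give case B.
4. Analytic radial rescalings are in case C, as are RMSNorm and LayerNorm with a positive stabilizer. So is a softmax attention head of arbitrary dimension on a fixed number of tokens, with $q$ listing the query–key inner products.

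## 4. Universal approximation

Proofs for this section are in Appendix B.

### 4.1 Approximation with two blocks

**Theorem 2.** *Let $d\ge1$ and $\beta_{d+1}(\rho)\ge\binom{n+d+1}{d}$. Then every polynomial of degree at most $d$ on $\mathbb R^n$ is a limit, locally uniformly with all derivatives, of networks whose single hidden layer consists of two copies of $\rho$. In case A, $L(n)\le2$ for all $n$.*

The difference of two nearby blocks is a directional derivative of $c\cdot\rho$. Large Birch rank lets us choose the direction so that, on a suitable subspace, the lower Taylor forms vanish and the form of degree $d$ is prescribed.

### 4.2 The gap

**Theorem 3.** *Suppose $\beta_D(\mathcal R)\le\beta$ and $\beta(D-1)^\beta L<n$. There is $\epsilon=\epsilon(n,D,L)>0$ such that every network over $\mathcal R$ with $L$ blocks satisfies*
$$\max_{x\in[0,1]^n}\big|F_\theta(x)-(e^{x_1}+\dots+e^{x_n})\big|\ge\epsilon .$$

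No bound on the weights and no continuity of parameters is assumed here. The idea is that bounded Birch rank forces a foliation of bounded codimension, with algebraic leaves on which $\rho$ is polynomial. The model is the family of spheres on which a radial rescaling is linear. With few blocks, the graph of the network is then swept out by algebraic curves of bounded degree. Topology forces one of these curves to be long, and the graph of the target stays close to no long curve of that kind.

### 4.3 Approximation with nearly linearly many blocks

**Theorem 4.** *If $r(\mathcal R)=\infty$, then $L(n)$ is finite for every $n$, and $L(n)\le n^{1+o(1)}$.*

Here two blocks approximate any function of one variable, and a superposition argument finishes the proof.

## 5. Model compression

Call $\mathcal R$ *compressible* if for all $n,m,L$ there is $K$ with the following property: every architecture with $L$ blocks admits a continuous map $\theta\mapsto\theta^{\rm red}\in\mathbb R^K$ such that $\theta^{\rm red}$ determines $F_\theta$. Proofs for this section are in Appendix C.

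### 5.1 The compression algorithm

Suppose $\rho_i=\sum_{j\le s}(h_{ij}\circ q_i)\,U_{ij}$ as in (1), with $\deg U_{ij}\le d$.

> **Algorithm 1.** Set $E_0=I_n$. For $i=1,\dots,L$:
>
> 1. Set $Q_i(y)=q_i(W_iE_{i-1}y+b_i)$.
> 2. Expand $U_{ij}(W_iE_{i-1}y+b_i)=\sum_{|\alpha|\le d}u_{ij\alpha}\,y^\alpha$.
> 3. Let $E_i$ be block diagonal, with blocks $E_{i-1}$ and the matrix whose columns are the $u_{ij\alpha}$.
>
> Return $\theta^{\rm red}=(Q_1,\dots,Q_L,\;W_{L+1}E_L,\;b_{L+1})$.

The compressed network keeps the profiles. Its features are
$$y_0=x,\qquad y_i=\Big(y_{i-1},\ \big(h_{ij}(Q_i(y_{i-1}))\,y_{i-1}^\alpha\big)_{j\le s,\,|\alpha|\le d}\Big).$$

**Theorem 5.** *We have $F_\theta=W_{L+1}E_Ly_L+b_{L+1}$. The dimensions $w_i$ of the $y_i$ satisfy $w_0=n$ and $w_i=w_{i-1}+s\binom{w_{i-1}+d}{d}$, and $\theta^{\rm red}$ is polynomial in $\theta$.*

For sequential networks the first summand can be dropped. With one linear term in (1), this gives the recursion $w_i=w_{i-1}+1$ of Ganev et al. (2021).

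### 5.2 The converse

**Theorem 6.** *The following are equivalent.*

1. *$\mathcal R$ is of radial type.*
2. *$\mathcal R$ is compressible.*
3. *The networks $t\mapsto c\cdot\rho(b+ta)$, $\rho\in\mathcal R$, compress in the above sense to a bounded number of parameters.*
4. *$r(\mathcal R)<\infty$.*

The main step is (4)⇒(1). Bounded order makes the restrictions of $c\cdot\rho$ to lines satisfy a common differential equation. Hence all Taylor forms are algebraic over the first $r$ of them. A small subalgebra containing those $r$ forms then contains all the others, and its generators supply $q$ and the $U_j$.

**Corollary 7.** *If $\mathcal R$ is compressible, then $L(n)=\infty$ for all $n$. Otherwise $L(n)<\infty$ for all $n$.*

*Proof of Theorem 1.* Theorem 2 gives the bound in case A. Theorem 6 and Corollary 7 give case C and the last column. In particular, A and C are exclusive. In case B the order is infinite by Theorem 6, so Theorems 3 and 4 apply. ∎

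## 6. Conclusions and Discussion

For analytic activations, lossless compressibility is the only obstruction to universality through width, and it always comes from a generalized radial rescaling.

Two hypotheses deserve comment. First, analyticity cannot be replaced by continuity. Consider the maps $t\mapsto(\max(0,t-2^k))_{k=1}^M$. One block spans an $M$-dimensional space of functions, so the family is not compressible. However, every interval has a subinterval of at least one fifth of its length with no breakpoint inside. A network on $[0,1]$ with $L$ blocks is therefore affine on an interval of length $5^{-L}$, and such networks cannot approximate $x^2$. Our classification thus does not cover non-analytic activations such as Step-ReLU, although Theorem 5 needs no regularity of the profiles.

Second, continuity of the parameters in the target is needed for the conclusion $L(n)=\infty$. Maiorov and Pinkus (1999) constructed a single analytic sigmoid for which networks of fixed size are dense, and a one-element family is of radial type.

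Some questions remain. Our lower bounds and compression results hold for every wiring, but our upper bounds place blocks side by side or use skip connections. We do not know whether they hold for strictly sequential networks. We have also made no attempt to optimize the constant in Theorem 3, or the value of $s$ in Theorem 6, which inherits the large constants of the small subalgebra theorem.

## Appendix A. Organization of the appendices

Appendix B proves Theorems 2, 3 and 4. Appendix C proves Theorems 5 and 6 and Corollary 7. Both use the following identities, obtained by differentiating $c\cdot\rho(b+ta)=\sum_k f_kt^k$:
$$\nabla_cf_k=P_k,\qquad\nabla_bf_k=\nabla_af_{k+1},\qquad a\cdot\nabla_bf_k=(k+1)f_{k+1},\tag{2}$$
$$\nabla(c\cdot\rho)(b+ta)=\sum_{k\ge0}t^k\,\nabla_af_{k+1}(a;b,c).\tag{3}$$

## Appendix B. Universal approximation proofs

### B.1 Proof of Theorem 2

**Lemma 8.** *Let $G_0,\dots,G_d:\mathbb R^N\to\mathbb R^M$ be polynomial maps, with $G_j$ homogeneous of degree $j$ and $d\ge1$. Suppose the zero set of $G_d$ in $\mathbb C^N$ has codimension at least $R=\binom{k+d}{d}$. Then there are $A\in\mathbb R^{N\times k}$ and a linear map $\varphi\mapsto\gamma_\varphi\in\mathbb R^M$, defined on forms of degree $d$ in $k$ variables, such that*
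$$\gamma_\varphi\cdot G_j(Ay)=0\quad(j<d),\qquad\gamma_\varphi\cdot G_d(Ay)=\varphi(y).$$

*Proof.* Write $\sum_jG_j(Ay)=\sum_{|\alpha|\le d}Y_\alpha(A)y^\alpha$, a sum of $R$ terms. Let $V(A)$ be the span of the $Y_\alpha$ with $|\alpha|<d$. We need an $A$ for which the $Y_\alpha$ with $|\alpha|=d$ are independent modulo $V(A)$. Suppose there is none.

Then for each $A$, some nonzero functional $\xi$ on forms of degree $d$, applied componentwise, satisfies $\xi(G_d\circ A)\in V(A)$. For $S\in GL_k$ we have $V(AS)=V(A)$, so $\varphi\mapsto\xi(\varphi\circ S^{-1})$ is such a functional for $AS$. Its value on $y_1^d$ is nonzero for a dense set of $S$, because $d$-th powers of linear forms span the forms of degree $d$. Let $a$ denote the first column of $A$. We conclude that, for a dense set of $A$, the vector $Y_{(d,0,\dots,0)}=G_d(a)$ lies in the span of the other $R-1$ vectors.

On some open set of matrices, a fixed subfamily $(Y_\alpha)_{\alpha\in I}$ is a basis of that span. By continuity, $G_d(a)$ lies in the span throughout this open set. Freeze all columns but the first. Cramer's rule gives an identity
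$$G_d(a)=\sum_{\alpha\in I}\lambda_\alpha(a)Y_\alpha(a)$$
with rational functions $\lambda_\alpha$. Each $Y_\alpha$ here has degree less than $d$ in $a$.

Let $X\subset\mathbb C^N$ be the closure of a nonempty level set of $(\lambda_\alpha)_{\alpha\in I}$. Then $\dim X\ge N-|I|$, and on $X$ the map $G_d$ equals a polynomial map of degree less than $d$. So $G_d$ vanishes on the cone at infinity of $X$, which has the same dimension as $X$. Since $|I|<R$, this is a contradiction. ∎

*Proof of Theorem 2.* Choose $b,c$ attaining $\beta_{d+1}(\rho)$. By (3), the Taylor forms of $\nabla(c\cdot\rho)$ at $b$ are $G_j=\nabla_af_{j+1}$. Apply Lemma 8 with $k=n+1$, and write the given polynomial as $\varphi(1,x)$. As $\eta\to0$ and then $\delta\to0$,
$$\frac{c\cdot\rho\big(b+\delta A(1,x)+\eta\gamma_\varphi\big)-c\cdot\rho\big(b+\delta A(1,x)\big)}{\eta\,\delta^d}\longrightarrow\varphi(1,x).$$
The convergence is locally uniform in $(x,\varphi)$, with all derivatives in $x$. The parameters depend continuously on $\varphi$. Finally, Bernstein polynomials depend continuously on the target and converge uniformly on compact sets of targets. So $L(n)\le2$ in case A. ∎

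### B.2 Algebraic leaves

Fix an activation $\rho$ and $D\ge2$.

**Lemma 9.** *For almost every real $(b,c)$, we have $\nabla_af_k(a;b,c)=0$ and $P_k(a;b)=0$ for all $a\in Z_D(b,c)$ and all $k\ge D$.*

*Proof.* The set of $(b,c,a)\in\mathbb R^N\times\mathbb R^M\times\mathbb C^N$ with $a\in Z_D(b,c)$ is real analytic. It is therefore a countable union of submanifolds $S$. Let $S^\circ\subset S$ be the open subset where the projection to $(b,c)$ is a submersion. By Sard's theorem, the entire fiber over almost every $(b,c)$ lies in the union of the sets $S^\circ$.

Suppose $\nabla_af_k=0$ on $S^\circ$, as holds for $k=D$. By Euler's identity, $f_k=0$ on $S^\circ$. Hence $\nabla_bf_k\cdot db+\nabla_cf_k\cdot dc$ vanishes on its tangent spaces. There $(db,dc)$ takes all real values, so $\nabla_bf_k=0$ and $\nabla_cf_k=0$. By (2), $\nabla_af_{k+1}=0$ and $P_k=0$ on $S^\circ$. The lemma follows by induction. ∎

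A *meromorphic function* on $\mathbb R^N$ means a quotient of two real analytic functions on $\mathbb R^N$.

**Proposition 10.** *Suppose $\beta_D(\rho)\le\beta$. There are an open ball $\Omega\subset\mathbb R^N$ and a finite tuple $\lambda$ of meromorphic functions on $\mathbb R^N$, with denominators nonzero on $\Omega$, such that:*

1. *the differential of $\lambda$ has rank at most $\beta(D-1)^\beta$ on $\Omega$;*
2. *for almost every $v\in\Omega$, the set $\{v'\in\Omega:\lambda(v')=\lambda(v)\}$ is cut out in $\Omega$ by polynomials of degree less than $D$, and on it $\rho$ equals a polynomial map of degree less than $D$.*

*Proof.* Fix $c$ such that Lemma 9 holds for almost every $b$, and write $Z(b)=Z_D(b,c)$. Extend $\rho$ holomorphically to a complex ball $B$ with real center.

*Step 1: very general points.* Consider the countable ring of functions on $B$ generated over $\mathbb Q$ by the entries of $c$ and of all partial derivatives of $\rho$. Call $b\in B$ *very general* if no nonzero element of this ring vanishes at $b$. Almost every real point of $B$ is very general.

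For each $k$, the conclusion of Lemma 9 is a first-order statement over $\mathbb C$ about the values at $b$ of finitely many elements of the ring. By quantifier elimination, it has the same truth value at all very general points. So it holds at all of them. We deduce the following.

> $(*)$ Let $b\in B$ be very general, $b'\in B$, and $b'-b\in Z(b)$. Then $b-b'\in Z(b')$ and $\rho(b')=\sum_{k<D}P_k(b'-b;b)$.

Indeed, along the segment from $b$ to $b'$, the map $\rho$ is a polynomial of degree less than $D$. By (3), $\nabla(c\cdot\rho)$ is a polynomial of degree less than $D-1$ there. Its $(D-1)$-st derivative at $b'$ thus vanishes, which by (3) says that $b-b'\in Z(b')$.

*Step 2: a transversal.* Fix a very general real point $b_0$, and let $e=\operatorname{codim}Z(b_0)\le\beta$. The condition $\dim Z(b)\ge N-e$ is Zariski closed over $\mathbb Q$ in the coefficients of $f_D$, so it holds for every $b\in B$.

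Choose an $e$-dimensional subspace $E\subset\mathbb C^N$, defined over $\mathbb R$, with $E\cap Z(b_0)=\{0\}$. Put $\Pi=b_0+E$. Shrink $B$ to a ball about $b_0$ on which, for some $\tau>0$,
$$\operatorname{dist}(a,E)\ge\tau|a|\qquad\text{for all } b\in B,\ a\in Z(b).$$
The projection $Z(b)\to\mathbb C^N/E$ is then proper, hence finite. So $\dim Z(b)=N-e$, and the projection is surjective. For real $v$ near $b_0$, it follows that
$$S(v)=(v+Z(v))\cap\Pi$$
is a finite nonempty subset of $B$. By Bézout's inequality it has at most $(D-1)^e$ points.

*Step 3: the first integrals.* The equations of $S(v)$ have coefficients that are real analytic on all of $\mathbb R^N$. Apply elimination theory over the field of meromorphic functions. Outside the zero set of a nonzero analytic function, $S(v)$ has a constant cardinality $\kappa$, its points depend locally analytically on $v$, and the power sums
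$$\lambda_\alpha(v)=\sum_{w\in S(v)}w^\alpha,\qquad|\alpha|\le\kappa,$$
are given by fixed meromorphic functions. These power sums determine a set of $\kappa$ points. Let $\lambda=(\lambda_\alpha)$.

Choose a small ball $\Omega$ near $b_0$, away from the exceptional zero set, on which $S(v)=\{w_1(v),\dots,w_\kappa(v)\}$. We may assume that the $w_j$ extend to holomorphic maps $\Omega_{\mathbb C}\to\Pi\cap B$, where $\Omega_{\mathbb C}\subset B$ is the corresponding complex ball. Since $\lambda$ is a polynomial map of $(w_1,\dots,w_\kappa)\in\Pi^\kappa$, its rank is at most $e\kappa$. This proves claim 1.

*Step 4: the level sets.* By $(*)$,
$$v-w_j(v)\in Z(w_j(v))\tag{4}$$
for very general $v\in\Omega$. By the identity theorem, (4) holds on all of $\Omega_{\mathbb C}$. So the fibers of $w_j$ have dimension at most $N-e$, and its image has interior in $\Pi$.

Because $b_0\in\Pi$, the points of $\Pi\cap B$ that are not very general form a countable union of proper analytic subsets. Hence, for almost every $v\in\Omega$, all points of $S(v)$ are very general. For such $v$ and any $v'\in\Omega$,
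$$\lambda(v')=\lambda(v)\iff S(v')=S(v)\iff v'-w\in Z(w)\text{ for all }w\in S(v).$$
In the second equivalence, the forward direction is (4). For the reverse direction, $(*)$ gives $S(v)\subset S(v')$, and both sets have $\kappa$ points.

The last condition consists of polynomial equations of degree at most $D-1$ in $v'$. When it holds, $(*)$ gives $\rho(v')=\sum_{k<D}P_k(v'-w;w)$ for $w=w_1(v)$. Taking real and imaginary parts proves claim 2. ∎

### B.3 Proof of Theorem 3

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ on $\mathbb R^{n+1}$. Call a subspace $I\subset\mathcal P_k$ *large* if its codimension is less than $\binom{k+2}{2}$.

The real zero set $V(I)$ of a large subspace has dimension at most one. Otherwise its projection to some coordinate plane would have interior. Then $I$ would contain no nonzero polynomial in those two coordinates, and its codimension would be at least $\binom{k+2}{2}$.

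**Lemma 11.** *Under the hypotheses of Theorem 3, there is $k=k(n,D,L)$ such that the following holds for every architecture and a dense set of $\theta$. There is an analytic map $x\mapsto I(x)$ from a dense open subset of $\mathbb R^n$ to a Grassmannian of large subspaces of $\mathcal P_k$, such that:*

1. *$(x,F_\theta(x))\in V(I(x))$;*
2. *the differential of $I$ has rank at most $n-1$;*
3. *$I$ has Plücker coordinates that are analytic on all of $\mathbb R^n$.*

*Proof.* Apply Proposition 10 to each $\rho_i$, obtaining $\Omega_i$ and $\lambda_i$. The map $(\theta,x)\mapsto(v_1,\dots,v_L)$ is a surjective submersion, as one sees by varying the biases. So the open set $O$ where $v_i\in\Omega_i$ for all $i$ is nonempty.

On $O$, the $x$-gradients of the components of the maps $\lambda_i\circ v_i$ span a space of dimension at most $\beta(D-1)^\beta L\le n-1$. Shrink $O$ so that a fixed subfamily gives a basis. Add coordinate functions $x_j$ to obtain $n-1$ functions with independent $x$-gradients, shrinking $O$ again. Let $\xi(\theta,x)$ be the cross product of these gradients, with denominators cleared. This vector field is analytic for all $(\theta,x)$, and it is nonzero on $O$.

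For $(\theta,x)\in O$, the trajectory of $\xi(\theta,\cdot)$ through $x$ is, near $x$, the common level set of all the $\lambda_i\circ v_i$ and the added coordinates. For almost every $(\theta,x)\in O$, claim 2 of Proposition 10 applies at every $v_i$. By induction on $i$, the common level set of $\lambda_1\circ v_1,\dots,\lambda_i\circ v_i$ is then locally cut out by polynomials of degree at most $D^i$, and on it $z_i$ equals a polynomial map of degree at most $D^i$.

So the lift of the trajectory to the graph of $F_\theta$ is locally a one-dimensional real algebraic set defined in degree at most $D^L$. By real quantifier elimination, its projections to the coordinate planes lie in plane curves of bounded degree. By Bézout's inequality, it lies in an algebraic curve of degree at most some $\Delta=\Delta(n,D,L)$. The restriction of $\mathcal P_k$ to such a curve has dimension at most $\Delta(k+1)$. Take $k=2\Delta$, so that $\Delta(k+1)<\binom{k+2}{2}$.

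Regard $\xi$ as a derivation in $x$, and consider the linear map
$$\mathcal P_k\ni R\longmapsto\big(\xi^j[R(x,F_\theta(x))]\big)_{j\ge0}.$$
Its kernel consists of the polynomials that vanish on the lifted trajectory. Its rank is at most $\Delta(k+1)$ almost everywhere on $O$. Its minors are analytic in $(\theta,x)$, so the same bound holds everywhere.

For a dense set of $\theta$, the field $\xi(\theta,\cdot)$ is not identically zero. Fix such a $\theta$, and choose a minimal set of rows attaining the maximal rank over $x$. On the dense open set where these rows are independent and $\xi\ne0$, let $I(x)$ be the kernel. The row $j=0$ gives claim 1. The kernel is constant along trajectories, which gives claim 2. The maximal minors of the chosen rows give claim 3. ∎

From now on let $g(x)=e^{x_1}+\dots+e^{x_n}$.

**Lemma 12.** *There is $\epsilon=\epsilon(n,k)>0$ such that, for every large $I\subset\mathcal P_k$, every connected subset of*
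$$V(I)\cap\{(x,y):x\in[0,1]^n,\ |y-g(x)|\le\epsilon\}$$
*has diameter less than $1/4$.*

*Proof.* Suppose not. Let $\epsilon\to0$, and pass to limits in a Grassmannian and in the Hausdorff metric. We obtain a large $I$ and a continuum of diameter at least $1/4$ that lies both in $V(I)$ and in the graph of $g$. So the graph contains an analytic arc of an algebraic curve.

On this arc, group together the coordinates $x_i$ that differ by constants. The equation $y=g(x)$ becomes
$$y=c_0+\sum_jc_je^{u_j}.$$
The sum is nonempty, each $c_j$ in it is positive, and the $u_j$ are nonconstant with nonconstant differences. This contradicts the functional Lindemann–Weierstrass theorem, a special case of Ax (1971): for such elements $u_j$ of the function field of a curve, $1$ and the $e^{u_j}$ are linearly independent over that field. ∎

*Proof of Theorem 3.* Take $k$ and $\epsilon$ from Lemmas 11 and 12. Suppose $|F_\theta-g|<\epsilon$ on the cube. After perturbing $\theta$, we may assume Lemma 11 applies.

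We use principalization of ideals (Hironaka, 1964; Bierstone and Milman, 1997). Given finitely many analytic functions on $\mathbb R^n$, not all zero, and an open ball, there is a finite composition $\pi$ of blow-ups of the ball along smooth nowhere dense centers, after which the functions generate a locally principal ideal.

Apply this to the Plücker coordinates of $I$ and a ball containing the cube. We get an $n$-manifold $Y$ and a proper map $\pi$ from $Y$ to the ball, which is a diffeomorphism between dense open sets. The map $I\circ\pi$ extends to an analytic map $\tilde I$ on $Y$. By continuity, $\tilde I$ has rank at most $n-1$, and
$$(\pi(y),F_\theta(\pi(y)))\in V(\tilde I(y))\qquad\text{for all }y\in Y.$$
Let $Y_0=\pi^{-1}([0,1]^n)$, a compact set. Its image $\tilde I(Y_0)$ is a compact subanalytic set of dimension at most $n-1$.

We finish with the covering argument of Lebesgue and Alexandrov. Call a subset of $Y_0$ *small* if its image under $\pi$ has diameter less than $1/4$. By Lemma 12, every connected component of a fiber of $\tilde I|_{Y_0}$ is small. By compactness, each fiber is covered by finitely many disjoint small open sets. These also cover the preimage of a neighborhood of the corresponding point of $\tilde I(Y_0)$.

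Refine these neighborhoods to a finite open cover of $\tilde I(Y_0)$ of multiplicity at most $n$. Pull each member back, and split it along the corresponding disjoint sets. This gives a finite cover of $Y_0$ by nonempty small open sets $U_i$, of multiplicity at most $n$.

Choose points $y_i\in U_i$ and a subordinate partition of unity $\chi_i$. Put $\pi'=\sum_i\chi_i\,\pi(y_i)$. Then $|\pi'-\pi|<1/4$, and the image of $\pi'$ lies in finitely many simplices of dimension at most $n-1$.

Now let $p\in(1/4,3/4)^n$. On $\pi^{-1}((0,1)^n)$, the map $\pi$ has mod $2$ degree one at $p$. On the boundary of that set, the straight homotopy from $\pi$ to $\pi'$ avoids $p$. Hence $\pi'$ takes the value $p$. So the image of $\pi'$ contains an open cube, a contradiction. ∎

### B.4 Proof of Theorem 4

Let $\tau$ range over a compact metric space. A *gate* is a continuous function $\psi(t,\tau)$, applied to a fixed affine combination $t$ of the inputs and earlier gates. A *circuit* is a sequence of gates followed by an affine output. Let $T(n)$ be the least number such that, for every such space, every continuous $g(x,\tau)$ with $x\in[0,1]^n$ is a uniform limit of circuits with $T(n)$ gates. The function $T$ is nondecreasing.

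Kolmogorov (1957) showed that every continuous function on $[0,1]^n$ equals $\sum_{p=0}^{2n}\Phi_p\big(\sum_i\psi_{pi}(x_i)\big)$, with continuous $\Phi_p$ and fixed continuous $\psi_{pi}$. With a partition of unity in $\tau$, this gives $T(n)\le(2n+1)(n+1)$. The following auxiliary estimate uses staggered grids, as his proof does.

**Lemma 13.** $T(n)\le n^{1+o(1)}$.

*Proof.* Fix $J\ge4$, let $n\ge J$, and put $k=\lfloor n/J\rfloor$. Let $1/\delta$ be a large integer. Choose continuous functions $\psi_j,\chi_j:[0,1]\to[0,1]$, for $j=1,\dots,J$, such that:

- $|\psi_j(t)-t|\le\delta$;
- $\psi_j(t)\in\delta\mathbb Z$ whenever $\chi_j(t)<1$;
- the $\chi_j$ have disjoint supports.

Staircases $\psi_j$ with staggered steep ramps will do. Put
$$\Psi_j(x)=(\psi_j(x_i))_{i\le n},\qquad u_j(x)=\max\Big(0,\ k+1-\sum_i\chi_j(x_i)\Big).$$
Then $\sum_ju_j\ge J(k+1)-n\ge1$. If $u_j(x)>0$, then $\Psi_j(x)$ lies in the $k$-skeleton $\Gamma$ of the $\delta$-grid in the cube.

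Differences of points of $\Gamma$ lie in finitely many subspaces of dimension at most $2k+1$. So a generic linear map $A:\mathbb R^n\to\mathbb R^{2k+1}$ is injective on $\Gamma$. By Tietze's theorem, there is a continuous $\tilde g$ with $\tilde g(Ay,\tau)=g(y,\tau)$ for $y\in\Gamma$. The function
$$\sum_ju_j(x)\,\tilde g(A\Psi_j(x),\tau)\Big/\sum_ju_j(x)$$
is an average of values of $g(\cdot,\tau)$ at points within $\delta\sqrt n$ of $x$. So it tends uniformly to $g$ as $\delta\to0$.

A product costs two squaring gates, and the reciprocal costs one gate. Hence
$$T(n)\le J\,T(2k+1)+3Jn.$$
Since $2k+1\le3n/J$, we get $T(n)=O_J\big(n^{\log J/\log(J/3)}\big)$. The exponent tends to $1$ as $J\to\infty$. ∎

*Proof of Theorem 4.* Take the space of $\tau$ to be the set of targets $\mathcal K$. We show $L(n)\le2T(n)$. By uniform continuity, it suffices to approximate each gate on a compact interval by two blocks, with parameters continuous in $\tau$. Using Bernstein polynomials, we may assume the gate is $\sum_{k\le d}\varphi_k(\tau)t^k$ with continuous $\varphi_k$.

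Choose $\rho\in\mathcal R$ with $r(\rho)>d$. For $\omega=(a,b,c)$, write $H_\omega(t)=c\cdot\rho(b+ta)$. The map $(f_0,\dots,f_d)$ is a submersion at some $\omega_0$, so it has a continuous local section. Hence there is $\eta>0$ such that, for all $\delta\in(0,1]$, we can solve
$$f_k(\omega)=f_k(\omega_0)+\eta\,\delta^{d-k}\varphi_k(\tau),\qquad0\le k\le d,$$
with $\omega$ continuous in $\tau$ and confined to a fixed compact set. By Taylor's theorem,
$$\frac{H_\omega(\delta t)-H_{\omega_0}(\delta t)}{\eta\,\delta^d}=\sum_{k\le d}\varphi_k(\tau)t^k+O(\delta),$$
uniformly in $\tau$ and for bounded $t$. ∎

## Appendix C. Model compression proofs

### C.1 Proof of Theorem 5

We show by induction that $z_i=E_iy_i$. This is clear for $i=0$. If it holds for $i-1$, then $v_i=W_iE_{i-1}y_{i-1}+b_i$, and
$$\rho_i(v_i)=\sum_{j,\alpha}u_{ij\alpha}\,h_{ij}(Q_i(y_{i-1}))\,y_{i-1}^\alpha.$$
This is the claim for $i$. The formula for $w_i$ counts the pairs $(j,\alpha)$. Every step of the algorithm is polynomial in $\theta$. ∎

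### C.2 Proof of Theorem 6

We use the following result of Ananyan and Hochster (2020, Corollary B with $\eta=1$, and Proposition 2.8).

> **Small subalgebras.** There is a function $\mathcal B$ such that any $r$ forms of positive degree at most $r$, in a polynomial ring $R$ over $\mathbb C$ with any number of variables, lie in a subalgebra $\mathbb C[G_1,\dots,G_t]$ with $t\le\mathcal B(r)$. The $G_j$ can be taken to be a regular sequence of forms of degree at most $r$ such that $R/(G_1-y_1,\dots,G_t-y_t)$ is a domain for every $y\in\mathbb C^t$.

Since the $G_j$ are a regular sequence of forms, $R$ is a free $\mathbb C[G]$-module with a basis containing $1$. In particular, the map $G=(G_1,\dots,G_t)$ is flat, and hence open.

**(1)⇒(2).** In Theorem 5, the number of entries of $\theta^{\rm red}$ is bounded in terms of $n,m,L,s$.

**(2)⇒(3).** This is a special case.

**(3)⇒(4).** There is a disc of parameters $(a,b,c)$, of dimension $r=r(\rho)$, on which $(f_0,\dots,f_{r-1})$ is injective. Distinct points of the disc give distinct functions. So the compression map embeds the disc in $\mathbb R^K$, and $r\le K$ by invariance of domain.

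**(4)⇒(1).** Let $\rho$ have order $r$. If $r=0$ then $\rho=0$, so assume $r\ge1$.

*Step 1: all Taylor forms are algebraic over the first $r$.* Choose a point $(a_0,b_0,c_0)$ where $df_0,\dots,df_{r-1}$ are independent. By maximality of $r$ and the rank theorem, $f_r$ is an analytic function of $f_0,\dots,f_{r-1}$ on a neighborhood of this point. Apply $a\cdot\nabla_b$ repeatedly and use (2). It follows that every $f_k$ is such a function on the same neighborhood.

Now fix $b=b_0$. Then $f_k$ is a form of degree $k+1$ in $R=\mathbb C[a,c]$. On a real open set, its differential lies in the span of $df_0,\dots,df_{r-1}$. By the Jacobian criterion, $f_k$ is algebraic over $\mathbb C(f_0,\dots,f_{r-1})$.

*Step 2: all Taylor forms lie in a small subalgebra.* Take a small subalgebra $\mathbb C[G]$ containing $f_0,\dots,f_{r-1}$. Write $f_k=\sum_i\varphi_i(G)e_i$ in a basis of $R$ over $\mathbb C[G]$ with $e_0=1$.

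By Step 1, for generic $y$ the image of $f_k$ in the domain $R/(G-y)$ is algebraic over $\mathbb C$. So it is a constant. The images of the $e_i$ form a basis of $R/(G-y)$, so $\varphi_i(y)=0$ for $i\ne0$. Hence $f_k\in\mathbb C[G]$ for every $k$.

*Step 3: the activation factors through $G$.* Extend $\rho$ holomorphically to an open set $V\supset\mathbb R^N$. Put
$$\Omega=\{(a,c)\in\mathbb C^N\times\mathbb C^M:\ b_0+ua\in V\text{ for all }u\in[0,1]\},\qquad\Phi(a,c)=c\cdot\rho(b_0+a).$$
The set $\Omega$ is open, is star-shaped about $0$, and contains all real points. For $z\in\Omega$, the function $u\mapsto\Phi(uz)$ is analytic on $[0,1]$, with Taylor series $\sum_kf_k(z)u^{k+1}$ at $0$. By Step 2, this series depends only on $G(z)$. So $\Phi(z)$ depends only on $G(z)$, and $\Phi=H\circ G$ for a function $H$ on $G(\Omega)$.

Since $G$ is open, the set $G(\Omega)$ is open and $H$ is continuous. The critical values of $G$ lie in a proper algebraic subset. Away from it, $G|_\Omega$ has local holomorphic sections, so $H$ is holomorphic there. By Riemann's extension theorem, $H$ is holomorphic on all of $G(\Omega)$.

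*Step 4: the normal form.* Differentiate $\Phi=H\circ G$ with respect to $c$ at $c=0$. For all real $a$,
$$\rho(b_0+a)=\sum_{j=1}^t(\partial_jH)\big(G(a,0)\big)\ \nabla_cG_j(a,0).$$
Substitute $a=v-b_0$, let $q(v)$ list the real and imaginary parts of $G(a,0)$, and take the real part of the identity. This is (1) with $s\le\max(2\mathcal B(r),r)$, which is bounded over $\mathcal R$. ∎

### C.3 Proof of Corollary 7

If $\mathcal R$ is not compressible, Theorems 6 and 4 show that $L(n)$ is finite.

Suppose $\mathcal R$ is compressible. Fix $n$ and $L$, and take the corresponding $K$ for $m=1$. Let $\mathcal K$ be the unit sphere of a $(K+1)$-dimensional subspace of $C([0,1]^n)$. Given any architecture and any continuous map $g\mapsto\theta(g)$ on $\mathcal K$, the Borsuk–Ulam theorem gives a $g\in\mathcal K$ with $\theta(g)^{\rm red}=\theta(-g)^{\rm red}$. The same function is then used to approximate both $g$ and $-g$, so one of the two errors is at least $1$. Hence $L$ blocks are not universal. ∎
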